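# Misinformation Filtering Without Excludability: The Worst-Case Trade-off Between Subsidy and Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far public money can replace the excludability assumption in the misinformation filtering game of Dave, Chremos, and Malikopoulos. We require that joining be weakly dominant for each of $n$ risk-neutral platforms. Every set of participants must obtain, jointly with the government, a fraction $\rho$ of the gain available to it, and the government may overpay by at most $\sigma$ times that gain. When all platforms compete with one another, the largest fraction that can be guaranteed is exactly

$$\rho_n(\sigma)=\min_{1\le s\le n}\left\{\binom ns^{-1}+\sigma\sum_{m=s+1}^{n}\binom ms^{-1}\right\}.$$

A random-order rule attains this fraction on every competition graph and is fully efficient when all platforms join. A multi-stage mechanism implements the rule in every subgame perfect equilibrium, provided the players know one another's valuations and the planner can bound them and levy fines. We also show that, without subsidy, the best guarantee on a connected graph is exponentially small in $n$ exactly when the graph has a spanning tree with linearly many leaves.

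## I. Introduction

When a social media platform filters misleading posts, some of its users move to platforms that do not. A government that pays for filtering therefore also rewards the platforms that refuse to cooperate. The more the participants filter, the more attractive it becomes to stay out.

Dave, Chremos, and Malikopoulos [1] model this situation as a game between competing platforms and a government that values public trust. To obtain voluntary participation, they assume that the government can deny an absent platform all benefit from its competitors' filters [1, Assumption 6]. They observe that exclusion is needed when no money is invested, and they suggest that a dynamic mechanism might relax the assumption. Their government does invest money, however. We ask how much efficiency that money can secure once exclusion is dropped.

One can always obtain participation by cancelling the program whenever a platform abstains, as in assurance contracts [2] and in contracting with full commitment [3]. A single platform that is unable to join then destroys the entire gain. We therefore judge a mechanism by what it delivers to *whichever* set of platforms joins.

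The closest earlier results concern the opposite extreme. Saijo and Yamato [4], [5] show that mechanisms which are efficient for their participants cannot in general induce everyone to participate; see also [6], [7]. Naghizadeh and Liu [8] prove such an impossibility for quasi-linear network games, and show that the pivotal mechanism restores participation but may run a deficit. Finus and Maus [9] show that less ambitious environmental agreements can attract more members. More recently, Angulo [10] determines what the members of a network can be charged when the output surviving a withdrawal is fixed by the technology. Outside budgets for *truthful* efficient trade are studied in [11], [12]. To our knowledge, the best approximation compatible with free riding has not been determined, with or without a subsidy.

This paper makes four contributions.

1. We prove that $\rho_n(\sigma)$ is attainable on every competition graph and optimal on the complete graph (Theorems 1 and 3). It equals $1/\binom{n}{\lfloor n/2\rfloor}$ without subsidy, is asymptotic to $\sigma/n$ for fixed $\sigma>0$, and first reaches $1$ at $\sigma=n-1$.
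2. We implement the optimal rule by a multi-stage mechanism, under complete information among the players, bounded valuations, and enforceable fines (Theorem 2).
3. We show why lotteries and stages are needed. Without subsidy, deterministic filters guarantee nothing on any graph with an edge (Theorem 4). On the complete graph, one-shot strong implementation of the optimum guarantees nothing at any subsidy (Theorem 5).
4. We bound the best guarantee on a general graph in terms of its maximum leaf number (Theorem 6). For additive valuations and an affine government valuation, it is exactly $\rho_\Delta(\sigma)$, where $\Delta\ge1$ is the maximum degree (Theorem 7).

Section II states the model and the problem. Section III describes the mechanism, and Section IV proves the results. Section V interprets them and gives an example, and Section VI concludes.

## II. Problem Formulation

### A. The Platforms and the Government

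Let $\mathcal I=\{1,\dots,n\}$, $n\ge2$, be the platforms, and let player $0$ be the government. Competition is described by an undirected graph $G$ on $\mathcal I$. We write $\mathcal C_{-i}$ for the neighbors of $i$, and $\mathcal C_i=\mathcal C_{-i}\cup\{i\}$.

Platform $i$ has a filter $a_i\in[0,1]$ and a valuation $v_i(a)\ge0$ that depends only on the filters in $\mathcal C_i$. It serves a share $\nu_i>0$ of all users, whose average trust is $h_i(a_i)\in[0,1]$. Aggregate trust is $H(a)=\sum_i\nu_ih_i(a_i)$. In [1], the government has an increasing valuation $v_0\ge0$ for a lower bound on $H(a)$. We set that bound at its best value, $H(a)$ itself.

The players' *gains* over the unfiltered state are

$$w_i(a)=v_i(a)-v_i(0)\quad(i\in\mathcal I),\qquad w_0(a)=v_0(H(a))-v_0(H(0)).$$

As in [1], an absent platform selects $a_i=0$ and pays no tax. Unlike in [1], it keeps its gain $w_i(a)$. If $S\subseteq\mathcal I$ participates, the feasible profiles form the set $\mathcal A_S=\{a\in[0,1]^n:a_i=0\text{ for }i\notin S\}$.

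**Definition 1.** The *joint gain* and the *available gain* of $S$ are

$$W_S(a)=w_0(a)+\sum_{i\in S}w_i(a),\qquad V(S)=\max_{a\in\mathcal A_S}W_S(a).$$

We denote the lexicographically least maximizer by $a^S$.

Thus $a^{\mathcal I}$ maximizes the social welfare of [1]. For a finite measure $x$, we write $f(x)=\int f\,dx$. We use $\delta_a$ for the point mass at $a$, and put $X(a)=\sum_ia_i$ and $y^+=\max\{y,0\}$.

### B. Information Structure and Assumptions

The graph and the shares are public. The planner does not know the functions $v_i$ and $h_i$.

**Assumption 1.** All $v_i$, all $h_i$, and $v_0$ are concave and differentiable. Each $v_i$, $i\in\mathcal I$, is decreasing in $a_i$ and strictly increasing in $a_l$ for $l\in\mathcal C_{-i}$. Each $h_i$ is strictly increasing, and $v_0$ is increasing.

These are the conditions of [1]. We call a collection of such functions an *instance*. For $i\notin T$, monotonicity gives $w_i\ge0$ on $\mathcal A_T$. Since $a^T$ is also feasible for $T\cup\{i\}$,

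$$0\le w_i(a^T)\le V(T\cup\{i\})-V(T)\qquad(i\notin T).\tag{1}$$

Together with $V(\emptyset)\ge0$, this shows that $V$ is nonnegative and monotone, and that $W_S(a^T)\ge V(T)$ for $T\subseteq S$.

**Assumption 2.** Each player maximizes expected gain minus expected tax. The planner can commit to lotteries and enforce the filters assigned to participants.

**Assumption 3.** The instance is common knowledge among the players. The planner knows a number $L>0$ with $|w_i|\le L$ for every player $i$, and can collect fines from the participants and the government.

Assumption 3 is used only in Theorem 2.

### C. Problem Statement

A *rule* assigns to each instance and each $S\subseteq\mathcal I$ a lottery $x^S$ on $\mathcal A_S$ and expected taxes $\tau_i^S$, $i\in S\cup\{0\}$. The utilities are $u_i^S=w_i(x^S)-\tau_i^S$.

**Definition 2.** For $\rho\in[0,1]$ and $\sigma\ge0$, a *$(\rho,\sigma)$-rule* satisfies, for every instance and every $S$,

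$$\sum_{i\in S\cup\{0\}}\tau_i^S\ge0,\tag{B}$$

$$u_i^S\ge w_i(x^{S\setminus i})\quad\text{for all }i\in S,\tag{P}$$

$$u_0^S\ge-\sigma V(S),\tag{G}$$

$$W_S(x^S)\ge\rho V(S).\tag{E}$$

Condition (B) rules out a deficit. Condition (P) makes joining weakly dominant. Equivalently, whichever platforms are unavailable, it is an equilibrium for all the others to join. Condition (G) lets the government pay its value for the trust obtained, plus a subsidy of at most $\sigma V(S)$. It takes the place of the fixed budget in [1] and makes the problem independent of the monetary unit. Condition (E) is the efficiency guarantee.

**Problem 1.** Determine $\rho^*(G,\sigma)$, the supremum of all $\rho$ for which a $(\rho,\sigma)$-rule exists on $G$.

A rule may depend on the whole instance. Upper bounds on $\rho^*$ therefore apply even to a fully informed planner, and to every game form and solution concept.

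## III. Mechanism Design Approach

The mechanism has a participation step and a reporting step. We describe the intended allocation between the two. For $1\le s\le n$, define

$$\lambda_{n,s}(\sigma)=\binom ns^{-1}+\sigma\sum_{m=s+1}^n\binom ms^{-1},\qquad \rho_n(\sigma)=\min_{1\le s\le n}\lambda_{n,s}(\sigma).$$

### A. Step One: Participation

The platforms decide simultaneously whether to join. The resulting set $S$, of size $s$, is announced. All lotteries are drawn afterwards.

### B. The Allocation Rule

Fix the *quorum*

$$q=\left\lfloor\frac{n\sigma}{1+\sigma}\right\rfloor+1\in\{1,\dots,n\}.$$

For $q\le s\le m$, add $m-s$ vacant seats to $S$. For an order $\pi$ of these $m$ objects, let $T(\pi,S)$ be the longest initial segment contained in $S$. Define

$$Q_m^S=\frac1{m!}\sum_{\pi:\ |T(\pi,S)|\ge q}\delta_{a^{T(\pi,S)}}.$$

In words, the planner calls the seats in random order and stops at the first vacancy. If the platforms already called form a quorum, she implements their optimal filters.

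The allocation is

$$x^S=\begin{cases}Q_n^S+\sigma\displaystyle\sum_{m=s+1}^nQ_m^S,&s\ge q,\\[2mm] \rho_n(\sigma)\,\delta_{a^S},&s<q.\end{cases}\tag{2}$$

Lemma 3 shows that the mass in (2) is at most $1$. The remaining probability goes to $a=0$, where all gains vanish. For $\sigma=0$, the rule is simply a random roll call of the $n$ platforms.

For any family of lotteries, let

$$F(S)=\sum_{i\in S}w_i(x^{S\setminus i}),\qquad D(S)=W_S(x^S)-F(S).$$

Here $F(S)$ is the sum of the gains that the participants could obtain by leaving one at a time. The planner sets the taxes $\tau_i^S=w_i(x^S)-u_i^S$, where

$$u_i^S=w_i(x^{S\setminus i})+\frac{D(S)^+}{s}\quad(i\in S),\qquad u_0^S=\min\{D(S),0\}.\tag{3}$$

Formulas (2) and (3) use only the gains of the players in $S\cup\{0\}$, restricted to $\mathcal A_S$.

### C. Step Two: Reporting

We elicit these gains by a version of the challenge game of Moore and Repullo [13]. If $S$ is empty, nothing happens. Otherwise, arrange $S\cup\{0\}$ in a cycle, put $B=(2n+4)L$, and fix a dense sequence $(b^c,p^c)_{c\ge1}$ in $\mathcal A_S\times[-L,L]$. Each player $i$ in turn takes part in the following public round with its successor $j$.

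1. Player $i$ reports a continuous function $\hat w_i:\mathcal A_S\to[-L,L]$ with $\hat w_i(0)=0$.
2. Player $j$ either passes, which ends the round, or *challenges* with an index $c$ such that $\hat w_i(b^c)\ne p^c$.
3. If challenged, $i$ pays a fine of $6B$ and accepts or declines the following offer: with probability $1/c$, the filters $b^c$ are implemented and $i$ pays $p^c$. In every other event, nobody filters.
4. The report predicts acceptance exactly when $\hat w_i(b^c)>p^c$. If the choice of $i$ agrees with this prediction, $j$ pays $3B$. Otherwise the challenge *succeeds*, and $j$ receives $2B(1+1/c)$. In both cases the game ends.

If nobody challenges, the planner applies (2) and (3) to the reports.

## IV. Properties of the Mechanism

We first prove that the rule has the stated guarantee and that the mechanism implements it. We then prove that no rule does better.

Our first lemma eliminates the taxes. For $\sigma=0$, it is the familiar criterion of potential internal stability [14].

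**Lemma 1.** *Given lotteries $(x^S)$, taxes satisfying (B), (P), and (G) exist if and only if*

$$F(S)\le W_S(x^S)+\sigma V(S)\quad\text{for all }S.\tag{4}$$

*In that case the taxes defined by (3) satisfy these conditions, sum to zero, and have $\tau_0^S\ge0$.*

*Proof.* By (B), the utilities sum to at most $W_S(x^S)$. By (P) and (G), they sum to at least $F(S)-\sigma V(S)$. This gives (4).

Conversely, the utilities in (3) sum to $F(S)+D(S)=W_S(x^S)$ and satisfy (P). Inequality (4) gives (G). Finally, $\tau_0^S\ge w_0(x^S)\ge0$. ∎

Next, we show that a roll call pays for all the free riding that it permits. The proof uses the telescoping of marginal contributions behind the Shapley value [15], and the count of orders in Lubell's proof of Sperner's theorem [16].

**Lemma 2.** *Let $q\le s=|S|\le m$. Then $Q_m^S$ has mass $\binom sq/\binom mq$, we have $Q_s^S=\delta_{a^S}$, and*

$$W_S(Q_m^S)\ge\binom ms^{-1}V(S),\qquad \sum_{i\in S}w_i(Q_m^{S\setminus i})\le W_S(Q_m^S),\tag{5}$$

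*where $Q_m^{S\setminus i}=0$ if $s=q$.*

*Proof.* The mass is the probability that the first $q$ objects lie in $S$. We have $T(\pi,S)=S$ exactly when $S$ occupies the first $s$ places, which has probability $1/\binom ms$. Since $W_S(a^T)\ge0$ for all $T\subseteq S$, this proves every claim except the last.

To compute $Q_m^{S\setminus i}$, use the same $m$ objects and declare the seat of $i$ vacant. Fix $\pi$, list $T=T(\pi,S)$ in order as $i_1,\dots,i_t$, and let $T_j=\{i_1,\dots,i_j\}$. If $t<q$, then $\pi$ contributes to neither side.

Suppose $t\ge q$. Removing $i_j$ shortens the initial segment to $T_{j-1}$, while removing a member of $S\setminus T$ leaves it unchanged. By (1), the contribution of $\pi$ to the left side, multiplied by $m!$, is at most

$$\sum_{j=1}^t\big[V(T_j)-V(T_{j-1})\big]+\sum_{i\in S\setminus T}w_i(a^T)\le V(T)+\sum_{i\in S\setminus T}w_i(a^T)=W_S(a^T).$$

Summing over $\pi$ completes the proof. ∎

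The quorum is what makes the superposition in (2) a lottery.

**Lemma 3 (Feasibility).** *Every measure in (2) has mass at most $1$.*

*Proof.* For $s<q$, note that $\rho_n(\sigma)\le\lambda_{n,n}(\sigma)=1$. For $s\ge q$, the mass is

$$\mu_s=\binom sq\left[\binom nq^{-1}+\sigma\sum_{m=s+1}^n\binom mq^{-1}\right].$$

Thus $\mu_n=1$, and $\mu_{s-1}=(1-q/s)(\mu_s+\sigma)$ for $s>q$. Since $1-q/s\le1-q/n\le1/(1+\sigma)$, downward induction gives $\mu_s\le1$. ∎

We can now establish the guarantee.

**Theorem 1 (Attainability).** *On every graph and for every $\sigma\ge0$, formulas (2) and (3) define a budget-balanced $(\rho_n(\sigma),\sigma)$-rule. It selects $a^{\mathcal I}$ with certainty when all platforms join. Moreover, $W_S(x^S)\ge\lambda_{n,s}(\sigma)V(S)$ whenever $s\ge q$.*

*Proof.* Write $\rho=\rho_n(\sigma)$. Lemma 2 gives the last two claims, and hence (E) for $s\ge q$. For $s<q$, (E) holds with equality. By Lemma 1, it remains to verify (4).

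If $s>q$, every $S\setminus i$ falls under the first case of (2). The second inequality in (5) gives

$$F(S)\le W_S(Q_n^S)+\sigma\sum_{m=s}^nW_S(Q_m^S)=W_S(x^S)+\sigma V(S),$$

where the last term comes from $m=s$.

If $s\le q$, every $S\setminus i$ falls under the second case, so (1) gives $F(S)\le q\rho V(S)$. Either $q=1$, or $n\ge2$ and

$$(q-1)\rho\le\frac{n\sigma}{1+\sigma}\,\lambda_{n,n-1}(\sigma)=\sigma.$$

In both cases $F(S)\le(\rho+\sigma)V(S)$, and (4) follows from (E). ∎

The next result shows that the planner need not know the instance.

**Theorem 2 (Implementation).** *Under Assumptions 1–3, the reporting step has a subgame perfect equilibrium for every $S$. Every such equilibrium yields the lottery and taxes of Theorem 1 for the true instance. Given equilibrium play in this step, joining is therefore weakly dominant.*

*Proof.* For arbitrary reports, $|D(S)|\le(2n+1)L$, so each tax in (3) is at most $(2n+3)L$ in absolute value. Hence every unchallenged play gives each player a true utility in $[-B,B]$.

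A challenged player gets at most $2L-6B<-B$. An unsuccessful challenger gets at most $L-3B<-B$. A successful challenger gets

$$2B+\frac{2B+\theta_c}{c},\qquad\theta_c\in\{0,w_j(b^c)\}.$$

This exceeds $2B$ and tends to $2B$ as $c\to\infty$. It therefore attains a maximum on any nonempty set of indices.

We argue backward over the rounds. Suppose that, after any unchallenged history, all later reports are truthful and unchallenged. Passing then gives both $i$ and $j$ a utility in $[-B,B]$.

If $\hat w_i=w_i$ on $\mathcal A_S$, then after any challenge $i$ strictly prefers the predicted choice. Thus $j$ passes. If $\hat w_i\ne w_i$, the pairs $(b,p)$ with $p$ strictly between $w_i(b)$ and $\hat w_i(b)$ form a nonempty relatively open set. Some challenge therefore succeeds, so $j$ has an optimal challenge and strictly prefers it to passing.

Consequently, $i$ strictly prefers the truthful report. This completes the induction. A best response exists at every node, so an equilibrium exists. ∎

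For the converse results, it is convenient to use piecewise linear gains. Call $(w_0,\dots,w_n)$ a *polyhedral profile* on $G$ if all the functions vanish at $0$ and:

- each $w_i$, $i\in\mathcal I$, is a minimum of finitely many affine functions of $(a_l)_{l\in\mathcal C_i}$, with a nonpositive coefficient on $a_i$ and nonnegative coefficients on the other filters;
- $w_0$ is a minimum of finitely many nondecreasing affine functions of $X$.

**Lemma 4.** *If a $(\rho,\sigma)$-rule exists on $G$, then every polyhedral profile on $G$ admits lotteries satisfying (E) and (4). If the rule uses only point masses, these lotteries can be taken to be point masses.*

*Proof.* Replace each $\min_jf_j$ by $-\beta^{-1}\log\sum_je^{-\beta f_j}$. This function is smooth and concave, and its gradient is a convex combination of the gradients of the $f_j$. Add $\beta^{-1}(\sum_{l\in\mathcal C_{-i}}a_l-a_i)$ for platform $i$ and $X/\beta$ for the government. Then add constants to make the valuations nonnegative.

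Let $\nu=\min_i\nu_i$ and $h_i(a_i)=\nu a_i/\nu_i$, so that $H=\nu X$. We obtain instances satisfying Assumption 1 whose gains converge uniformly to the given profile as $\beta\to\infty$. Their available gains also converge.

By compactness, the lotteries chosen by the rule converge weakly along a subsequence. Inequalities (E) and (4) pass to the limit, and a limit of point masses is a point mass. ∎

The following lemma isolates the obstruction. Many coalitions of a critical size each have a small gain, and acting on it gives a large benefit to outsiders.

**Lemma 5.** *Let $R,U\subseteq\mathcal I$ be disjoint, with $|U|=\ell$, and let $1\le k\le\ell$. Suppose that for every $\varepsilon\in(0,1)$ there are a polyhedral profile on $G$ and a continuous $z:[0,1]^n\to[0,1]$ with the following property. For all $T\subseteq U$ with $t=|T|\ge k$ and all $a\in\mathcal A_{R\cup T}$,*

$$V(R\cup T)=t-k+\varepsilon,\qquad W_{R\cup T}(a)\le(t-k+\varepsilon)z(a),\qquad w_i(a)\ge z(a)\ \ (i\in U\setminus T).$$

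*Then $\rho^*(G,\sigma)\le\lambda_{\ell,k}(\sigma)$.*

*Proof.* Given a $(\rho,\sigma)$-rule, take the lotteries from Lemma 4. Let $y_t$ be the average of $z(x^{R\cup T})$ over all $t$-element sets $T\subseteq U$. Then $y_\ell\le1$, and (E) gives $y_k\ge\rho$.

For $t>k$, apply (4) to $R\cup T$ and discard the nonnegative terms of $F$ indexed by $R$:

$$\sum_{i\in T}z(x^{(R\cup T)\setminus i})\le(t-k+\varepsilon)\big(z(x^{R\cup T})+\sigma\big).$$

Averaging over $T$ yields $t\,y_{t-1}\le(t-k+\varepsilon)(y_t+\sigma)$. Iterating,

$$\rho\le\prod_{t=k+1}^{\ell}\frac{t-k+\varepsilon}{t}+\sigma\sum_{m=k+1}^{\ell}\ \prod_{t=k+1}^{m}\frac{t-k+\varepsilon}{t}.$$

As $\varepsilon\to0$, the product ending at $m$ tends to $1/\binom mk$. ∎

We now solve Problem 1 for the complete graph $K_n$.

**Theorem 3 (Optimality).** *For all $n\ge2$ and $\sigma\ge0$, we have $\rho^*(K_n,\sigma)=\rho_n(\sigma)$. Furthermore:*

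1. *$\rho_n(0)=1/\binom n{\lfloor n/2\rfloor}$;*
2. *$\rho_n(\sigma)=1$ if and only if $\sigma\ge n-1$;*
3. *for fixed $\sigma>0$, we have $n\rho_n(\sigma)\to\sigma$ as $n\to\infty$.*

*Proof.* Theorem 1 gives the lower bound. For the upper bound, fix $1\le k\le n$ and take

$$z=\min\{X,1\},\qquad w_0=(n-k+\varepsilon)z,\qquad w_i=X-na_i.\tag{6}$$

For $t=|T|\ge k$ and $a\in\mathcal A_T$,

$$W_T(a)=(n-k+\varepsilon)z-(n-t)X\le(t-k+\varepsilon)z,$$

with equality and $z=1$ at any unit vector in $\mathcal A_T$. An absent platform gains $X\ge z$. Lemma 5, with $R=\emptyset$ and $U=\mathcal I$, gives $\rho^*(K_n,\sigma)\le\lambda_{n,k}(\sigma)$ for every $k$.

Claim 1 is immediate. For the others, note that $\lambda_{n,n}=1$ and $\lambda_{n,n-1}=(1+\sigma)/n$. For $s\le n-2$, the term $m=s+1$ gives $\lambda_{n,s}\ge\sigma/(n-1)$. Finally, for $n\ge3$, we have $\lambda_{n,n-2}=\sigma/(n-1)+(1+\sigma)/\binom n2$. ∎

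**Remark 1.** In (6), the platforms' gains are linear and sum to zero, so migration of revenue alone causes the loss. The bound $\lambda_{n,k}$ uses (E) only at size $k$ and (P) only at larger sizes. It therefore also binds a planner who wishes to tolerate just $n-k$ absences. By Theorem 1, rule (2) is optimal on $K_n$ at every size $s\ge q$ simultaneously. For $\sigma=0$, this includes every nonzero size.

The next two results explain why our mechanism differs from the deterministic, one-shot mechanism of [1].

**Theorem 4 (Necessity of Lotteries).** *If $G$ has an edge, no $(\rho,0)$-rule with $\rho>0$ has deterministic filters.*

*Proof.* Let platforms $1$ and $2$ be adjacent. Take

$$w_1=\min\{a_2/\rho,\,1-a_1\},\qquad w_2=\min\{a_1/\rho,\,1-a_2\},\qquad w_0=X/2,$$

with all other gains zero, and use the point masses from Lemma 4. On $\mathcal A_{\{1\}}$ we have $W_{\{1\}}=a_1/2$, so (E) forces $a_1\ge\rho$. The absent platform $2$ then gains $1$. By symmetry, $F(\{1,2\})=2$.

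However, on $\mathcal A_{\{1,2\}}$ we have $W_{\{1,2\}}\le2-X/2$, and $W_{\{1,2\}}(0)=0$. Thus the joint gain is less than $2$ everywhere, contradicting (4). ∎

Call a mechanism *one-shot* if, after all platforms join, the players send simultaneous messages that determine a lottery and taxes. As in the generalized Nash equilibria of [1], the permitted messages may depend on the other messages and on the trust functions. They may not depend on the valuations. The proof below is an application of Maskin's monotonicity argument [17].

**Theorem 5 (Necessity of Stages).** *Let $G=K_n$ and $\sigma\ge0$. Suppose that a one-shot mechanism has an equilibrium at $S=\mathcal I$ for every instance. Suppose also that every such equilibrium attains $V(\mathcal I)$ and satisfies (B), (G), and (P), the last relative to some lotteries $x^{\mathcal I\setminus i}$ that satisfy (E). Then $\rho=0$.*

*Proof.* For $\varepsilon\in(0,1)$, use the trust functions from Lemma 4 and the gains

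$$w_i=X-na_i-\varepsilon a_i^2,\qquad w_0=\varepsilon X.$$

Then $W_{\mathcal I}=\varepsilon\sum_i(a_i-a_i^2)$ has the unique maximizer $(\frac12,\dots,\frac12)$, and $V(\mathcal I)=\varepsilon n/4$. Fix an equilibrium. It selects this maximizer with certainty. By (P), all platforms have nonnegative utility, so (B) and (G) give $u_1\le(1+\sigma)\varepsilon n/4$.

Now add $2\psi(X)$ to the government's gain, where $\psi(X)=1-((1-X)^+)^2$. This function is concave, differentiable, and nondecreasing, and it is maximal at the equilibrium value $X=n/2$. No deviation has become more attractive. The same messages thus form an equilibrium of the new instance, with the same $u_1$.

In the new instance, let $S=\mathcal I\setminus1$. Since $\psi(X)\le2X$, on $\mathcal A_S$ we have

$$W_S(a)=\varepsilon X+2\psi(X)-X-\varepsilon\sum_ia_i^2\le4X.$$

At a unit vector $W_S=1$, so $V(S)\ge1$. Condition (E) gives $w_1(x^S)=X(x^S)\ge\rho/4$. By (P), $\rho\le(1+\sigma)\varepsilon n$. Letting $\varepsilon\to0$ proves the claim. ∎

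### A. Extension to General Competition Graphs

One might hope that the loss disappears when each platform has few competitors. We show that the relevant parameter is global.

For a nonempty connected set $R$, let $\partial R$ be its set of neighbors outside $R$, and put $\ell(G)=\max_R|\partial R|$. For connected $G$ with $n\ge3$, this is the maximum number of leaves in a spanning tree. Indeed, the non-leaves of a spanning tree form a connected set adjacent to all its leaves. Conversely, one can attach $\partial R$ to a tree on $R$ and extend it to a spanning tree without decreasing the number of leaves.

**Theorem 6 (General Graphs).** *If $G$ has an edge and $\ell=\ell(G)$, then for every $\sigma\ge0$,*

$$\max\left\{\rho_n(\sigma),\ \frac1n\Big(\frac{\ell}{en}\Big)^{\ell}\right\}\le\rho^*(G,\sigma)\le\rho_\ell(\sigma).$$

*In particular, along any sequence of such graphs with $n\to\infty$, we have $\rho^*(G,0)=2^{-\Omega(n)}$ if and only if $\ell(G)=\Omega(n)$.*

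*Proof.* *1) Upper bound.* Choose a connected $R$ such that $U=\partial R$ has size $\ell$. For each $i\in U$, choose a neighbor $r(i)\in R$. Fix $1\le k\le\ell$, and define

$$w_0=\frac{\varepsilon X}{|R|},\qquad w_i=a_{r(i)}-a_i\quad(i\in U),$$

$$w_j=-\frac{k\,a_j}{|R|}-n\sum_{l\in R\cap\mathcal C_{-j}}(a_j-a_l)^+\quad(j\in R).$$

All other gains are zero. This profile is polyhedral.

Let $z=\min_{j\in R}a_j$ and $Z=\max_{j\in R}a_j$. Because $R$ is connected, the sum of $|a_j-a_l|$ over its edges is at least $Z-z$. The filters in $U$ contribute nonpositively to the joint gain. Hence, for $T\subseteq U$ with $t\ge k$ and $a\in\mathcal A_{R\cup T}$,

$$W_{R\cup T}(a)\le(t+\varepsilon)Z-kz-n(Z-z)\le(t-k+\varepsilon)z,$$

using $t+\varepsilon<n$. Equality holds at the indicator vector of $R$. An absent $i\in U$ gains $a_{r(i)}\ge z$. Thus Lemma 5 applies for every $k$.

*2) Lower bound.* The first term comes from Theorem 1. For the second, let $N$ be the number of nonempty connected sets. Each such set $K$ is a component of $G-\partial K$, so it is determined by $\partial K$ and one vertex. Therefore

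$$N\le n\sum_{j\le\ell}\binom nj\le n(en/\ell)^\ell.$$

Draw a nonempty connected set $K$ uniformly. Implement $a^K$ if $K\subseteq S$, and $0$ otherwise. A set $K\subseteq S$ contributes $N^{-1}\sum_{i\in S\setminus K}w_i(a^K)\le N^{-1}W_S(a^K)$ to $F(S)$, and other sets contribute nothing. Hence (4) holds without subsidy.

Let $K_1,\dots,K_p$ be the components of $G[S]$. On $\mathcal A_S$, each participant's gain depends only on the filters in its own component. By concavity, the government's gain is subadditive in the increments of trust. Thus $V(S)\le\sum_jV(K_j)$, and $W_S(x^S)\ge N^{-1}\sum_jV(K_j)\ge V(S)/N$.

The last assertion follows from $\rho_\ell(0)\le(\ell+1)2^{-\ell}$ and from $(\ell/n)\log(en/\ell)\to0$ as $\ell/n\to0$. ∎

Every connected graph of minimum degree at least $3$ has a spanning tree with at least $n/4+2$ leaves [18]. On all such graphs, including cubic ones, the best guarantee is therefore $2^{-\Theta(n)}$ without subsidy and $\Theta(1/n)$ for each fixed $\sigma>0$.

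The problem does become local when filters do not interact. Call an instance *additive* if $v_0$ is affine and each $v_i$ is a sum of functions of single filters.

**Theorem 7 (Additive Instances).** *Let $G$ have maximum degree $\Delta\ge1$. If Definition 2 is imposed only on additive instances, the best guarantee is exactly $\rho_\Delta(\sigma)$.*

*Proof.* For the upper bound, repeat the first part of the preceding proof with $R$ consisting of one vertex of degree $\Delta$. The profile is then linear, as are its approximations in Lemma 4.

For the lower bound, write $w_i(a)=\sum_jw_{ij}(a_j)$, with $w_{ij}(0)=0$, for every player $i$. Associate with each platform $j$ an auxiliary problem whose outcome is $a_j\in[0,1]$. Its government has gain $w_{0j}+w_{jj}$. Its platforms are the neighbors $i\in\mathcal C_{-j}$, with gains $w_{ij}\ge0$, padded to $\Delta$ by platforms with zero gain. Every outcome is feasible for every set of participants.

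The proofs of Lemmas 2 and 3, and of (E) and (4) in Theorem 1, use only (1), $V(\emptyset)\ge0$, and an outcome at which all gains vanish. These properties hold in the auxiliary problem. It therefore has lotteries $x_j^T$ satisfying (E) and (4) with $\rho=\rho_\Delta(\sigma)$.

For $j\in S$, draw $a_j$ independently from $x_j^{S\cap\mathcal C_{-j}}$. Each of $V(S)$, $W_S(x^S)$, and $F(S)$ is the sum over $j\in S$ of its auxiliary counterpart at $S\cap\mathcal C_{-j}$. Summing the inequalities and applying Lemma 1 completes the proof. ∎

## V. Discussion

### A. Interpretation of the Results

Exclusion is not needed for efficient filtering when every platform is able to join. Under Assumptions 1–3, Theorems 1 and 2 give weakly dominant participation, budget balance, and the social optimum, even at $\sigma=0$.

What exclusion provides is tolerance of absences. With exclusion, every set $S$ could implement $a^S$ and divide $V(S)$ among its members. Without it, each improvement for $S$ raises the payoff from abstaining at the next larger sets. These claims accumulate through the subsets of $\mathcal I$ and produce the binomial coefficient.

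A fixed subsidy rate stops the exponential accumulation, but it recovers only a fraction of about $\sigma/n$. Replacing exclusion completely requires, in the worst case, a subsidy of $n-1$ times the available gain.

### B. An Example

Consider three platforms with the gains in (6), where $k=2$ and $\varepsilon=0.1$. One platform has available gain $0$, a pair has $0.1$, and all three have $1.1$.

If every pair implements its optimal filters, the absent platform gains $1$. The three outside options then total $3$, which a gain of $1.1$ cannot cover. Under our rule with $\sigma=0$, a pair filters only when the absent platform is last in the roll call. Each outside option falls to $1/3$, and each platform receives $1.1/3$ under full participation.

For eight mutually competing platforms, the best guarantees at $\sigma=0,1,3,7$ are $1/70$, $3/14$, $1/2$, and $1$, respectively.

## VI. Conclusions and Future Work

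We determined the worst-case trade-off between subsidy and efficiency in the misinformation filtering game when absent platforms cannot be excluded and joining must be weakly dominant. The answer is exact on the complete graph, and on every graph with an edge for additive instances.

For general valuations, the bounds in Theorem 6 do not match. For example, we do not know whether the guarantee on long cycles stays bounded away from zero. Our implementation also uses reports of entire functions, fines off the equilibrium path, and complete information among the players. Future work could weaken these requirements, or study mechanisms that deliberately leave some available platforms out in equilibrium, which our bounds do not cover.

## References

[1] A. Dave, I. V. Chremos, and A. A. Malikopoulos, "Social media and misleading information in a democracy: A mechanism design approach," arXiv:2003.07192, 2020.

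[2] A. Tabarrok, "The private provision of public goods via dominant assurance contracts," *Public Choice*, vol. 96, pp. 345–362, 1998.

[3] I. Segal, "Contracting with externalities," *Quarterly Journal of Economics*, vol. 114, pp. 337–388, 1999.

[4] T. Saijo and T. Yamato, "A voluntary participation game with a non-excludable public good," *Journal of Economic Theory*, vol. 84, pp. 227–242, 1999.

[5] T. Saijo and T. Yamato, "Fundamental impossibility theorems on voluntary participation in the provision of non-excludable public goods," *Review of Economic Design*, vol. 14, pp. 51–73, 2010.

[6] A. Dixit and M. Olson, "Does voluntary participation undermine the Coase theorem?" *Journal of Public Economics*, vol. 76, pp. 309–335, 2000.

[7] T. Furusawa and H. Konishi, "Contributing or free-riding? Voluntary participation in a public good economy," *Theoretical Economics*, vol. 6, pp. 219–256, 2011.

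[8] P. Naghizadeh and M. Liu, "A tale of two mechanisms: Incentivizing investments in security games," arXiv:1503.07377, 2015.

[9] M. Finus and S. Maus, "Modesty may pay!" *Journal of Public Economic Theory*, vol. 10, pp. 801–826, 2008.

[10] M. T. Angulo, "Who pays for a connected public good?" arXiv:2609.10565, 2026.

[11] T. Le, S. Hämäläinen, and C. Barilla, "The fiscal limits of efficient trade," arXiv:2610.34460, 2026.

[12] M. B. Yenmez, "Self-financing efficient trade in networks," arXiv:2612.36011, 2026.

[13] J. Moore and R. Repullo, "Subgame perfect implementation," *Econometrica*, vol. 56, pp. 1191–1220, 1988.

[14] C. Carraro, J. Eyckmans, and M. Finus, "Optimal transfers and participation decisions in international environmental agreements," *Review of International Organizations*, vol. 1, pp. 379–396, 2006.

[15] L. S. Shapley, "A value for $n$-person games," in *Contributions to the Theory of Games II*. Princeton University Press, 1953, pp. 307–317.

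[16] D. Lubell, "A short proof of Sperner's lemma," *Journal of Combinatorial Theory*, vol. 1, p. 299, 1966.

[17] E. Maskin, "Nash equilibrium and welfare optimality," *Review of Economic Studies*, vol. 66, pp. 23–38, 1999.

[18] D. J. Kleitman and D. B. West, "Spanning trees with many leaves," *SIAM Journal on Discrete Mathematics*, vol. 4, pp. 99–106, 1991.
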